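# Sharp Learning Rate Limits for Off-policy Prediction by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Resampling (IR) corrects off-policy data by replaying transitions from a sliding window in proportion to their importance ratios. Because its updates are unweighted, it is expected to tolerate larger learning rates than importance sampling (IS). For independent transitions, we determine up to absolute constants the largest learning rate at which linear TD(0) with IR is guaranteed to be mean-square stable. Online IS is limited by the second moment of the ratio. IR is limited by an exponential moment, truncated at the buffer size, and its bias-corrected variant with a buffer of size $n$ by the first $2n$ moments. For Gaussian policies, both stable ranges shrink to zero as the buffer grows. We then introduce Quantile Resampling, which stores one transition for each dyadic quantile range of the ratio. It is consistent, uses no weights, and has a nonempty stable range even when the ratio has infinite variance. Its stability condition is optimal, up to a constant, among all consistent unweighted resamplers that select by ratio. The separation from IR persists on a single trajectory.

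## 1 Introduction

An agent that predicts the outcomes of many policies from one stream of experience has to learn off-policy. The usual correction multiplies each update by the ratio $\rho=\pi(a|s)/\mu(a|s)$ of target to behavior probabilities. Large ratios then force small learning rates.

Schlegel et al. (2019) proposed Importance Resampling (IR) as an alternative. IR draws from the last $n$ transitions in proportion to $\rho$ and applies on-policy updates. A bias-corrected variant, BC-IR, also multiplies by the average ratio in the buffer. Their motivation was that a large ratio becomes harmless when it is realized as many small updates. Their theory concerns updates at fixed weights, and their experiments show reduced sensitivity to the learning rate. An et al. (2021) supported this view with examples in which the stability of resampling does not depend on the sampling bias. In that analysis, however, every draw is an independent sample from the target distribution.

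A sliding window draws the same transition repeatedly. For convex losses, repetition is gentler than one scaled update (Karampatziakis and Langford, 2011). A temporal difference (TD) update, however, can increase the error. Suppose one update with learning rate $\alpha$ multiplies the error by $1+\alpha g$, where $g>0$. Reweighting gives the factor $1+\alpha\rho g$, whereas $\rho$ replays give about $e^{\alpha\rho g}$. So does splitting a large update into replays improve stability, and how much can any resampling rule improve it?

Existing theory does not answer this. Stability of constant-step TD is well studied without replay (Lakshminarayanan and Szepesvári, 2018; Srikant and Ying, 2019; Durmus et al., 2021). Analyses of sliding windows establish decorrelation (Di Castro et al., 2022) and error bounds for tabular on-policy TD (Lim and Lee, 2024). To our knowledge, the dependence of the stable range on the ratios and the buffer size has not been determined.

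In this work, we answer both questions for linear TD(0). Let $\lambda$ be the stability margin of the expected update. Up to absolute constant factors in $\alpha$ and $\lambda$, the following conditions are necessary and sufficient for stability on all problems with a given ratio distribution.

| Method | Condition |
|---|---|
| Online IS | $\mathbb E_\pi[\alpha\rho]\le\lambda$ |
| BC-IR, any $n$ | $\mathbb E_\pi[(1+\alpha\rho/n)^{2n-1}-1]\le\lambda$ |
| IR, large $n$ (shown for $\rho\le 2n$) | $\mathbb E_\pi[e^{\alpha\rho}-1]\le\lambda$ |
| Best consistent resampler | $\mathbb E_\pi[\min(\alpha\rho,1)]\le\lambda$ |

The first row is elementary, and the other three are our main results. In the worst case, resampling from a window can be far less stable than online IS, while a different buffer can be far more stable.

## 2 Background

We consider learning a general value function (Sutton et al., 2011) with features $\|\phi(s)\|\le1$. A transition $x=(s,a,s')$ has continuation $\gamma(x)\in[0,1]$. Its on-policy TD update is
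$$\Delta(x)=b(x)-A(x)\theta,\qquad A(x)=\phi(s)\big(\phi(s)-\gamma(x)\phi(s')\big)^\top,$$
where $b(x)$ is the cumulant times $\phi(s)$. The operator and Frobenius norms of $A(x)$ are at most 2.

For a state distribution $d$, let $p(x)=d(s)\mu(a|s)P(s'|s,a)$ and $q=\rho p$. We assume $\pi\ll\mu$ and write $\mathbb E$ and $\mathbb E_\pi$ for expectations under $p$ and $q$. Put $\bar A=\mathbb E_\pi A$ and $\theta^*=\bar A^{-1}\mathbb E_\pi b$. Except in Section 5.2, we make the following assumption.

**Assumption 1.** The transitions $X_t$ are independent with law $p$, and $z^\top\bar Az\ge\lambda\|z\|^2$ for all $z$, where $0<\lambda\le1$.

Let $\nu$ be the law of $\rho$ under $p$. The class $\mathcal P(\nu,\lambda)$ consists of all problems that satisfy Assumption 1 with ratio law $\nu$. The state distribution and the number of features are arbitrary.

At step $t\ge1$, the buffer holds the transitions indexed by $B_t=\{t-n+1,\dots,t\}$. IR draws $k$ of them independently, in proportion to their ratios, and adds $\alpha$ times their average update to the weights. It skips the update if all ratios are zero. BC-IR multiplies this update by $\bar\rho_t=\frac1n\sum_{i\in B_t}\rho_i$. For $n=1$, BC-IR is online IS.

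Each method has the form $\theta_t=(I-\alpha\hat A_t)\theta_{t-1}+\alpha\hat b_t$. Define
$$\Phi_T=(I-\alpha\hat A_T)\cdots(I-\alpha\hat A_1).$$
The method is **stable** if $\mathbb E\|\Phi_Tz\|^2\to0$ for every $z$. Here $\Phi_Tz$ is the difference between two runs that use the same samples and start $z$ apart. With zero cumulants, it is the error itself.

The **critical learning rate** $\alpha^*$ is the supremum of all $\alpha_0\in[0,1]$ such that the method is stable on all of $\mathcal P(\nu,\lambda)$ for every $\alpha\in(0,\alpha_0)$. Throughout, $c$, $C$ and $\lambda_0$ are positive absolute constants, which we have not optimized. The symbol $\asymp$ means equality up to such constants.

## 3 Stability of Importance Resampling

We begin with BC-IR, which includes online IS as a special case. All proofs are in Appendix A.

### 3.1 Stability of BC-IR

Define
$$\eta_{\rm BC}(u)=\mathbb E\Big[\rho\Big(\big(1+\tfrac{u\rho}{n}\big)^{2n-1}-1\Big)\Big].$$
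Let $u_{\rm BC}$ solve $\eta_{\rm BC}(u)=\lambda$, with $u_{\rm BC}=0$ if $\mathbb E\rho^{2n}=\infty$.

**Theorem 3.1.** *For every $\nu$, every $\lambda\le\lambda_0$ and all $n,k\ge1$, BC-IR has $\alpha^*\asymp u_{\rm BC}$.*

For $n=1$ this is the familiar rate $\lambda/\mathbb E\rho^2$. Since $(1+x/n)^{2n-1}$ increases with $n$, no choice of buffer size or mini-batch size improves on online IS by more than a constant. Each additional place in the buffer brings in two more moments of the ratio.

The upper bound on $\alpha^*$ uses only the mean update given the buffer. It therefore also applies to IS with mini-batches drawn uniformly from the window.

### 3.2 Stability of IR

IR can spend at most $n$ steps on one transition, which truncates the effect of a large ratio. Define
$$\tilde\rho=\min(\rho,2n),\qquad \eta_{\rm IR}(u)=\mathbb E\big[\tilde\rho\,(e^{u\tilde\rho}-1)\big],$$
and let $u_{\rm IR}$ solve $\eta_{\rm IR}(u)=\lambda$.

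**Theorem 3.2.** *If $\lambda\le\lambda_0$ and $n\ge C\,\mathbb E\rho^2/\lambda^2$, then for every $k\ge1$, IR has $\alpha^*\asymp u_{\rm IR}$.*

The condition on $n$ says that a typical window estimates $\bar A$ to within the margin. Even as $n\to\infty$, IR does not in general recover the stable range of independent sampling from $q$, which includes all $\alpha<\lambda/2$. Bad windows become rarer as $n$ grows, but they also last longer.

Because such windows are rare, a short run need not encounter one.

**Proposition 3.3.** *Under the conditions of Theorem 3.2, with probability at least $1-Te^{-c\lambda nu_{\rm IR}}$ over the data, IR satisfies*
$$\mathbb E\big[\|\Phi_Tz\|^2\mid \text{data}\big]\le e^{-\alpha\lambda T/2}\|z\|^2\quad\text{for all }z\text{ and all }\alpha\le\lambda/8 .$$

Theorem 3.2 is thus compatible with the favorable experiments of Schlegel et al. (2019). It also relies on function approximation. With tabular features and $\alpha\le1$, the IR matrices $I-\alpha\hat A_t$ are substochastic, so $\Phi_T$ stays bounded.

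## 4 Quantile Resampling

In a sliding window, a few transitions with large ratios can take nearly all the updates, even if such ratios are unlikely under $\pi$. We prevent this by fixing the share of updates given to each range of ratios.

Let $F$ be the distribution function of $\rho$ under $q$, and put $Q_j=F^{-1}(1-2^{-j})$. **Quantile Resampling (QR)** has slots $j=1,2,\dots$, each initially empty and able to hold one transition. At each step it does the following.

1. If the new transition has $\rho>0$, draw its rank $U$ uniformly from $[F(\rho-),F(\rho)]$. Find its stratum $j$, defined by $1-2^{1-j}<U\le1-2^{-j}$.
2. Overwrite slot $j$ with this transition with probability $\rho/Q_j$. Otherwise, or if $\rho=0$, discard it.
3. Draw $k$ slots independently, choosing slot $j$ with probability $2^{-j}$. Apply their average on-policy update, with empty slots contributing zero.

Step 2 is rejection sampling (von Neumann, 1951). Stratification has been used in replay by priority (Schaul et al., 2016) and by state-action pair (Daley et al., 2021). Here it determines what is stored.

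Under $q$, the rank is uniform, and $\rho\le Q_j$ almost surely on stratum $j$. A new transition therefore enters slot $j$ with probability $r_j=2^{-j}/Q_j$. Given that it enters, its law is $q_j$, the law $q$ conditioned on stratum $j$. Since $\sum_j2^{-j}q_j=q$, the expected update at fixed weights is
$$\sum_j2^{-j}\big(1-(1-r_j)^t\big)\mathbb E_{q_j}\Delta\;\longrightarrow\;\mathbb E_\pi\Delta .$$
Also, $F(y)\le y$ gives $Q_j\ge1/2$. The expected number of occupied slots after $T$ steps is therefore at most $\sum_j\min(1,Tr_j)\le\log_2T+3$.

### 4.1 Stability and Error of QR

Define $\eta(\alpha)=\mathbb E_\pi[\min(\alpha\rho,1)]$.

**Theorem 4.1.** *If $\eta(\alpha)\le c\lambda$, then QR is stable on all of $\mathcal P(\nu,\lambda)$, for every $k$. If also $\|b(x)-A(x)\theta^*\|\le\sigma$ for all $x$, then*
$$\mathbb E\|\theta_T-\theta^*\|^2\le4e^{-\alpha\lambda T}\|\theta_0-\theta^*\|^2+\frac{C\sigma^2}{\lambda}\,\eta(\alpha).$$

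We always have $\eta(\alpha)\le\alpha\mathbb E\rho^2$. Moreover, $\eta(\alpha)\to0$ as $\alpha\to0$, even when $\mathbb E\rho^2=\infty$.

The identity $\eta(\alpha)=\mathbb E(\rho-1/\alpha)_++\alpha\,\mathbb E\min(\rho,1/\alpha)^2$ relates $\eta$ to the bias and second moment of clipped ratios (Ionides, 2008; Espeholt et al., 2018). QR attains this quantity with a sampling rule that does not depend on $\alpha$ and does not change the limiting expected update.

### 4.2 Optimality of QR

An **unweighted resampler** makes $k$ draws at each step and applies their average on-policy update. Each draw is either void or a transition already seen. The draws may depend on all past ratios and on independent randomness, and memory is unlimited.

Let $N_i$ be the number of times transition $i$ is drawn in the first $T$ steps, divided by $k$. The resampler is **consistent** if
$$\frac1T\,\mathbb E\sum_iN_if(\rho_i)\to\mathbb E_\pi f(\rho)\quad\text{for every bounded measurable }f .$$
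QR is a consistent unweighted resampler.

**Theorem 4.2.** *If $\alpha\le1$ and $\eta(\alpha)\ge200\lambda$, then there is a problem in $\mathcal P(\nu,\lambda)$, with one feature, on which every consistent unweighted resampler is unstable.*

## 5 Examples

### 5.1 Comparing Learning Rates

**Deterministic targets.** Suppose $\rho\in\{0,M\}$, as for a deterministic target and uniform behavior. Under the conditions of the theorems, all four methods have $\alpha^*\asymp\lambda/M$.

**One rare action.** Suppose one of two actions has probability $1/M$ under $\pi$ and $1/M^2$ under $\mu$. Then $\mathbb E\rho^2\le2$, so the effective sample size $n/\mathbb E\rho^2$ is at least $n/2$. Online IS and QR have $\alpha^*\asymp\lambda$. For large $n$, IR has only $\alpha^*\asymp\log(1+\lambda M)/M$.

**Gaussian policies.** Here the four methods all differ.

**Corollary 5.1.** *Suppose that in every state $\pi$ and $\mu$ are Gaussian with equal covariance and Kullback–Leibler divergence $D>0$. Let $\lambda\le\lambda_0$, and let $n$ be sufficiently large in terms of $D$ and $\lambda$. Then*
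$$\alpha^*_{\rm IS}\asymp\lambda e^{-2D},\qquad \alpha^*_{\rm IR}\asymp\frac{\log^2n}{Dn},\qquad \alpha^*_{\rm BC}\asymp ne^{-2Dn},$$
$$c\lambda\,e^{-D-2\sqrt{D\log(C/\lambda)}}\le\alpha^*_{\rm QR}\le e^{-D}.$$

Bias correction shrinks the stable range by a factor exponential in $n$, although $\bar\rho_t$ is typically close to one. QR halves the exponent of online IS. Its scale $e^{D}$ is the sample size that Chatterjee and Diaconis (2018) identified for static importance sampling.

### 5.2 Learning from a Single Trajectory

Now let the data be one trajectory of an MDP with finitely many states, irreducible and aperiodic under $\mu$. Take $d$ to be its stationary distribution $d_\mu$, and assume that $\bar A$ has margin $\lambda$. Let $\tau$ be the mixing time to total variation distance $\lambda/32$.

In this setting QR ranks each transition using $F_s$, the distribution function of $\rho$ under $\pi(\cdot|s)$. It uses the thresholds $Q_j=\max_sF_s^{-1}(1-2^{-j})$. This version requires knowledge of the two policies only.

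**Theorem 5.2.**

*(a) Let $J=\lceil\log_2(32/\lambda)\rceil$. QR is stable whenever $\alpha\le c\lambda^2/(\tau+JQ_J)$. If $\mathbb E\rho^2<\infty$, then online IS is stable for all sufficiently small $\alpha$.*

*(b) Suppose $\gamma$ is constant, $P(s'|s,a)\ge p_0>0$ for all $s,a,s'$, and some states $s_0,s_1$ satisfy $g:=\gamma\phi(s_0)^\top\phi(s_1)-\|\phi(s_0)\|^2>0$. There is a constant $K$, depending only on $\phi$ and $\gamma$, such that IR with $n\ge2$ is unstable whenever*
$$\frac{2}{gn}\log\frac{2}{p_0^2\,\mu(\rho>Kn\mid s_0)}<\alpha\le1 .$$

For the policies of Corollary 5.1, the left side is $O(\log^2n/n)$. Every fixed learning rate is therefore unstable once the buffer is large enough.

For example, take two states with features $1/2$ and $1$, let $\gamma=0.9$, and draw each next state uniformly. Then $\bar A>0$ and $g=0.2$. The two policies have the same state distribution, so the instability is not caused by a mismatch of state distributions.

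## 6 Conclusion

We determined the worst-case mean-square stable learning rates of IR and BC-IR. Replay from a sliding window compounds large ratios, and enlarging the window does not remove the effect. Fixing the share of updates for each quantile range does remove it, and gives the optimal stability condition among consistent unweighted resamplers.

The sharp results assume independent transitions and one update per interaction. The bounds for trajectories are coarser. Sharp dependence on the mixing time remains open, as does the power of resamplers that also inspect features or TD errors.

## A Proofs

### A.1 Preliminaries

Write $v=\mathbb E\rho^2\ge1$ and $A_i=A(X_i)$. The functions $\eta_{\rm BC}$ and $\eta_{\rm IR}$ are convex and vanish at zero. Multiplying their argument by $t\le1$ therefore multiplies their value by at most $t$. For convex $G$, Jensen's inequality gives
$$\mathbb EG(R+\mathbb ER)\le\mathbb EG(2R).\tag{1}$$

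**Second-moment operators.** Given all the buffer contents, the mini-batches at different steps are independent. On symmetric matrices, equipped with the operator norm, define
$$L_t(Y)=\mathbb E\big[(I-\alpha\hat A_t)^\top Y(I-\alpha\hat A_t)\mid\text{buffers}\big].$$
Then $\mathbb E[\Phi_T^\top\Phi_T\mid\text{buffers}]=L_1\cdots L_T(I)$. Operators of this form preserve the semidefinite order, so $\|L_t\|=\|L_t(I)\|$.

**Hard problems.** The lower bounds use a randomized form of the $\theta\to2\theta$ example of Tsitsiklis and Van Roy (1996). Every transition starts in one state with feature $1/2$. The action has law $\mu=\nu$, and $\pi(da)=a\,\nu(da)$, so the action equals its ratio. The next state is one of two states with feature 1, indexed by a sign $\varepsilon$ that is independent of $\rho$. Cumulants are zero.

Since $A=\frac14-\frac\gamma2$, a suitable continuation function makes $A$ any prescribed function of $(\rho,\varepsilon)$ with values in $[-\frac14,\frac14]$.

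### A.2 Proof of Theorem 3.1

Write $u=u_{\rm BC}$. Since $\eta_{\rm BC}(u)\ge uv$, we have $u\le\lambda/v$.

**Stability.** Let $0<\alpha\le2^{-12}u$. We expand the product of the $L_t$ and, as in the moment method, discard terms in which a centered variable occurs only once.

Put $\mathcal K_i(Y)=A_i^\top YA_i$ and $\xi_i=(\rho_i,\rho_iA_i,\rho_i\mathcal K_i)$. In the maximum of the three component norms, $\|\xi_i\|\le4\rho_i$. If $\bar\xi_t=(\bar\rho,\mathbf A,\mathbf K)$ is the average of $\xi_i$ over $B_t$, then
$$L_t(Y)=Y-\alpha(\mathbf A^\top Y+Y\mathbf A)+\alpha^2\Big[\big(1-\tfrac1k\big)\mathbf A^\top Y\mathbf A+\tfrac1k\bar\rho\,\mathbf K(Y)\Big].$$
Thus $L_t=\mathrm{Id}+\alpha\mathcal B_1(\bar\xi_t)+\alpha^2\mathcal B_2(\bar\xi_t,\bar\xi_t)$. Here $\mathcal B_1$ is linear with norm at most 2, and $\mathcal B_2$ is symmetric bilinear with norm at most 1.

Substitute $\bar\xi_t=\mathbb E\xi+\frac1n\sum_{i\in B_t}\zeta_i$, where the $\zeta_i=\xi_i-\mathbb E\xi$ are independent and centered. Set $\beta=1-\alpha\lambda\ge\frac12$ and $y_i=16\alpha(\rho_i+1)/n$. The resulting terms satisfy the following bounds.

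- The constant term is the operator of a mini-batch drawn from $q$. Its norm is at most $1-2\alpha\lambda+4\alpha^2\le\beta$.
- The term linear in $\zeta_i$ has norm at most $(2\alpha+8\alpha^2)\|\zeta_i\|/n\le2\beta y_i$.
- The term bilinear in $(\zeta_i,\zeta_{i'})$ has norm at most $\beta y_iy_{i'}$.

These bounds are the terms of the polynomial $\beta(1+\sum_{i\in B_t}y_i)^2$. Its coefficients are at most those of $\beta\prod_{i\in B_t}(1+y_i)^2$.

Multiply out $L_1\cdots L_T$. A term containing some $\zeta_i$ exactly once has mean zero. There are $T+n-1$ indices, and each lies in at most $n$ windows. Hence
$$\|\mathbb E\Phi_T^\top\Phi_T\|\le\beta^T\big(1+\mathbb EG(y_1)\big)^{T+n-1},\qquad G(y)=(1+y)^{2n}-1-2ny .$$
By (1) and $G(y)\le yG'(y)$,
$$\mathbb EG(y_1)\le\mathbb EG(32\alpha\rho/n)\le64\alpha\,\eta_{\rm BC}(32\alpha)\le\alpha\lambda/2 .$$
Therefore $\|\mathbb E\Phi_T^\top\Phi_T\|\le e^{-\alpha\lambda(T-n+1)/2}\to0$.

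**Instability.** Recall that $Q_1$ is the smallest median of $\rho$ under $q$. Markov's inequality gives $Q_1\le2v$. Use the hard problem with uniform signs and
$$A=2\lambda\mathbf 1\{\rho\le Q_1\}-\varepsilon/8,$$
for which $\bar A\ge\lambda$.

If $u>0$, take $\alpha=Ku$, with an absolute constant $K$ fixed below. If $u=0$, take any sufficiently small $\alpha$. For small enough $\lambda_0$ we then have $\alpha\le1$, $16\alpha\lambda\le1$, and
$$h_i:=2\alpha\lambda\rho_i\mathbf 1\{\rho_i\le Q_1\}\le\tfrac18 .$$

Now put $y_i=\alpha\rho_i/(8n)$ and $c_t=1-\frac1n\sum_{i\in B_t}h_i$. Jensen's inequality gives
$$\mathbb E[\Phi_T^2\mid\text{data}]\ge\prod_{t=1}^T\Big(c_t+\sum_{i\in B_t}y_i\varepsilon_i\Big)^2 .$$
Each $c_t$ lies in $[\frac78,1]$, and $\prod_tc_t^2\ge\prod_i\omega_i$ with $\omega_i=e^{-4h_i}$. Moreover, $\omega_i\ge\frac12$ and $\mathbb E\omega_i\ge e^{-8\alpha\lambda}$.

Multiply out the $2T$ factors and average over the signs. Every resulting term is nonnegative. Fix an even $j\le2n$. A term that uses $m$ indices, each exactly $j$ times, has expectation at least
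$$e^{-8\alpha\lambda(T+n)}\big(\tfrac12\mathbb Ey_1^j\big)^m .$$

To count such terms, let $T=2jR+n$ and divide $\{1,\dots,2jR\}$ into $R$ consecutive groups of size $2j$. From each group choose either no index or one of its first $j$ indices. Going from left to right, assign to each chosen index $i$ exactly $j$ of the $2n$ factors with $i\le t<i+n$.

Chosen indices are more than $j$ apart. Earlier choices therefore occupy at most $n-1$ of these factors, and none if $j\ge n$. At least $\max(n,j)$ factors are free, which leaves at least $(n/j)^j$ assignments. Consequently,
$$\mathbb E\Phi_T^2\ge e^{-8\alpha\lambda(T+n)}\Big[1+\frac j2\Big(\frac{\alpha}{8j}\Big)^j\mathbb E\rho^j\Big]^R.\tag{2}$$
If $u=0$, the choice $j=2n$ makes this infinite, so $\alpha^*=0$.

Suppose $u>0$. For $y\ge0$ we have $(1-y)^{2n-1}\le1$, so $(1+y)^{2n-1}-1$ is at most twice its odd part. This gives
$$\lambda=\eta_{\rm BC}(u)\le2\sum_{j=2,4,\dots,2n}\frac{(2u)^{j-1}\mathbb E\rho^j}{(j-1)!}.$$
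Some summand is therefore at least $2^{-j}\lambda$. Since $(j-1)!\ge(j/(2e))^j$, this $j$ satisfies $\mathbb E\rho^j\ge2u\lambda\,(j/(8eu))^j$. For $K>16(64e^2)^2$, the bracket in (2) is then at least
$$1+\frac{j\alpha\lambda}{K}\Big(\frac K{64e}\Big)^j>1+16j\alpha\lambda e^j\ge e^{16j\alpha\lambda}.$$
So (2) grows exponentially in $R$, and $\alpha^*\le Ku$. ∎

### A.3 A Lower Bound for Unweighted Resamplers

Let $\chi=\log\cosh$. For $\alpha\le1$, let $\kappa=\operatorname{artanh}(\alpha/4)$, which lies in $[\alpha/4,\alpha/3]$.

**Lemma A.1.** *Let $\lambda\le1/8$, and take the hard problem with $A=\varepsilon/4$ and $\mathbb E\varepsilon=4\lambda$. For any unweighted resampler, with $\bar N_i=\mathbb E[N_i\mid\text{ratios}]$,*
$$\mathbb E\Phi_T^2\ge e^{-(2\chi(\kappa)+16\alpha\lambda/3)T}\;\mathbb E\exp\sum_i\chi(2\kappa\bar N_i).\tag{3}$$
*Also, every nonnegative integrable variable $R$ with $\mathbb ER\ge0.95$ satisfies*
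$$\mathbb E\chi(2\kappa R)-2\chi(\kappa)\ge\frac{\alpha}{36}\,\mathbb E[R\min(\alpha R,1)].\tag{4}$$

*Proof.* By concavity, $\log(1-\alpha y/4)\ge-\chi(\kappa)-\kappa y$ on $[-1,1]$. Apply this to the average sign in each mini-batch, counting void draws as zero. The result is
$$\Phi_T^2\ge\exp\Big(-2T\chi(\kappa)-2\kappa\sum_iN_i\varepsilon_i\Big).$$
Jensen's inequality over the resampler's randomness replaces $N_i$ by $\bar N_i$. The signs are independent of each other and of the ratios. For $x\ge0$,
$$\mathbb Ee^{-x\varepsilon}=(1-4\lambda\tanh x)\cosh x\ge e^{\chi(x)-8\lambda x}.$$
Since $\sum_i\bar N_i\le T$, this proves (3).

The bounds $x^2/2-x^4/12\le\chi(x)\le x^2/2$ give $\chi(1.9\kappa)\ge3\chi(\kappa)$. With convexity, they also give $\chi(x)\ge\frac13\min(x^2,x)$ for $x\ge0$. By the first fact and Jensen's inequality, the left side of (4) is at least $\frac13\mathbb E\chi(2\kappa R)$. The second fact and $2\kappa\ge\alpha/2$ finish the proof. ∎

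### A.4 Proofs of Theorem 3.2 and Proposition 3.3

Write $u=u_{\rm IR}$ and assume $n\ge144^2v/\lambda^2$. We have $\mathbb E(\rho-\tilde\rho)\le v/(8n)$. Hence $\eta_{\rm IR}(w)\ge w(\mathbb E\tilde\rho)^2\ge w/2$ for all $w\ge0$, and $u\le2\lambda$.

**Stability.** Let $\check A_t=\mathbb E[\hat A_t\mid\text{data}]$ and $D_t=\|\check A_t-\bar A\|\le4$. Then
$$\|L_t\|\le1-2\alpha\lambda+4\alpha^2+2\alpha D_t.\tag{5}$$
Windows whose end times agree modulo $n$ are independent. Hölder's inequality over the $n$ residue classes gives
$$\mathbb E\exp\Big(2\alpha\sum_{t\le T}D_t\Big)\le\big(\mathbb Ee^{2\alpha nD_1}\big)^{T/n}.\tag{6}$$

With sums over one window, define
$$W=2\Big\|\sum_i\tilde\rho_i(A_i-\bar A)\Big\|_F+8\Big|\sum_i\tilde\rho_i-n\Big|.$$
We claim that $nD_1\le W$. If $|\sum\tilde\rho_i-n|\ge n/2$, then $W\ge4n$. Otherwise no ratio is truncated and the normalizing sum exceeds $n/2$, so the first term suffices. Bounding the means and variances of the two sums gives
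$$\mathbb EW\le16\sqrt{nv}+2v\le n\lambda/8 .$$

We now use the martingale method of Yurinskii (1974). Replacing $\tilde\rho_i$ by zero changes $W$ by at most $16\tilde\rho_i$. The $i$th Doob martingale difference $d_i$ of $W$ therefore satisfies $|d_i|\le16(\tilde\rho_i+\mathbb E\tilde\rho)$. With $G(x)=e^x-1-x$, inequality (1) gives
$$\mathbb E[e^{2\alpha d_i}\mid\text{earlier transitions}]\le1+\mathbb EG(64\alpha\tilde\rho)\le1+64\alpha\,\eta_{\rm IR}(64\alpha).$$
For $\alpha\le2^{-14}u$, the last expression is at most $1+\alpha\lambda/4$. Thus
$$\mathbb Ee^{2\alpha nD_1}\le e^{\alpha n\lambda/2}.\tag{7}$$
Since also $4\alpha^2\le\alpha\lambda/2$, inequalities (5)–(7) give $\mathbb E\|\Phi_Tz\|^2\le e^{-\alpha\lambda T}\|z\|^2$.

**Short runs.** Apply Markov's inequality to (7) at $\alpha=2^{-14}u$. This gives $\mathbb P(D_t>\lambda/2)\le\exp(-2^{-15}\lambda nu)$. If $D_t\le\lambda/2$, then (5) gives $\|L_t\|\le1-\alpha\lambda/2$ for every $\alpha\le\lambda/8$. A union bound over $t\le T$ proves Proposition 3.3.

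**Instability.** Let $K$ be a large absolute constant and put $\Lambda=K\lambda$. Take $\lambda_0$ small enough that $\Lambda\le1/8$ and $2K\Lambda\le1$. Let $w$ solve $\eta_{\rm IR}(w)=\Lambda$, and set $\alpha=Kw$. Then $w\le\min(Ku,2\Lambda)$, so $\alpha\le\min(K^2u,1)$.

Tilt the ratio law to $d\nu'=e^{w\tilde\rho}d\nu/Z$. Let $\mathbb E'$ denote expectation under independent ratios with law $\nu'$. From $\mathbb E[\tilde\rho e^{w\tilde\rho}]=\mathbb E\tilde\rho+\Lambda$ and $\log Z\ge w\mathbb E\tilde\rho$, we obtain
$$1\le Z\le1+w(1+\Lambda)\le2,\qquad \mathbb E'\tilde\rho\le\mathbb E\tilde\rho+\Lambda\le2,$$
$$\mathrm{KL}(\nu'\|\nu)\le w\Lambda,\qquad 2n\,\nu'(\rho>2n)\le\frac v{2n}+\Lambda\le\frac14 .$$

For $1\le i\le T-n+1$, with the convention $0/0=0$,
$$\bar N_i=\sum_{t=i}^{i+n-1}\frac{\rho_i}{\sum_{l\in B_t}\rho_l}.$$
These variables are identically distributed. Cauchy–Schwarz gives $\nu'(\{0\})\le\nu(\{0\})\le1-1/v$. By exchangeability, $\mathbb E'\bar N_i=1-\nu'(\{0\})^n\ge0.95$.

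Consider the other $2n-2$ ratios that share a window with $i$. By a union bound and Markov's inequality, with $\nu'$-probability at least $1/2$ none of them exceeds $2n$ and their sum is at most $16n$. This event is independent of $\rho_i$. On it, $\bar N_i\ge n\rho_i/(\rho_i+16n)\ge\tilde\rho_i/18$. Since $\min(\alpha\tilde\rho,1)\ge1-e^{-w\tilde\rho}$,
$$\mathbb E'[\bar N_i\min(\alpha\bar N_i,1)]\ge\frac{\mathbb E'[\tilde\rho(1-e^{-w\tilde\rho})]}{648}=\frac{\Lambda}{648Z}\ge\frac\Lambda{1296}.$$

For any bounded function $H$ of the ratios, Jensen's inequality gives
$$\log\mathbb Ee^H\ge\mathbb E'H-(T+n-1)\,\mathrm{KL}(\nu'\|\nu).$$
Apply this in (3), dropping the nonnegative boundary terms, and use (4) under $\mathbb E'$. We obtain
$$\liminf_{T\to\infty}\frac1T\log\mathbb E\Phi_T^2\ge\frac{\alpha\Lambda}{36\cdot1296}-6\alpha\lambda-w\Lambda=\alpha\Lambda\Big(\frac1{36\cdot1296}-\frac7K\Big).$$
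This is positive for large $K$. Hence $\alpha^*\le K^2u$. ∎

### A.5 Proof of Theorem 4.1

It suffices to treat $k=1$. Choosing one member uniformly from each mini-batch produces a run with $k=1$. Its conditional mean, given the data and the mini-batches, is the original run. Jensen's inequality therefore transfers the bounds to any $k$.

**Lemma A.2.** *Let $H_t(x)$ be deterministic matrices, defined for transitions and for an empty slot. Suppose $\|H_t(x)\|\le B$ with $B\ge1$, and $z^\top(\mathbb E_\pi H_t)z\ge\lambda\|z\|^2$ for all $z$. Let $x_t$ be the QR draw at step $t$. If $B^2\eta(\alpha)\le\lambda/2000$, then for all $0\le t_0\le T$ and deterministic $z$,*
$$\mathbb E\big\|(I-\alpha H_T(x_T))\cdots(I-\alpha H_{t_0+1}(x_{t_0+1}))z\big\|^2\le2e^{-\alpha\lambda(T-t_0)}\|z\|^2 .$$

*Proof.* Put $h=\sum_j2^{-j}\min(\alpha Q_j,1)$. The $j$th term is at most twice the integral of $\min(\alpha F^{-1},1)$ over $[1-2^{-j},1-2^{-j-1}]$. Hence $h\le2\eta(\alpha)$. Since $Q_j\ge1/2$ and $h<1$, we also have $\alpha\le2h$. In particular, $\alpha B\le1/500$.

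Let $L_{t,x}(Y)=(I-\alpha H_t(x))^\top Y(I-\alpha H_t(x))$, so that $\|L_{t,x}-\mathrm{Id}\|\le3\alpha B$. If $x_{j,t}$ is the content of slot $j$ at step $t$, then the second-moment operator is
$$L_t=\mathbb E_\pi L_{t,x}+\sum_j2^{-j}\big(L_{t,x_{j,t}}-\mathbb E_{q_j}L_{t,x}\big).$$
The first term has norm at most $1-2\alpha\lambda+\alpha^2B^2$. The $j$th summand has norm at most $6\alpha B2^{-j}$.

Call slot $j$ *fast* if $2^{-j}>48Bh$. The other slots have total sampling probability at most $96Bh$. Combine their summands with the first term. This gives a base operator of norm at most
$$\beta=1-2\alpha\lambda+578\alpha B^2h\ge\tfrac12 .$$

A fast summand has norm at most $\beta a_j$, where $a_j=12\alpha B2^{-j}$. Put $y_j=a_j/r_j=12B\alpha Q_j$. Every fast slot has $\alpha Q_j<1$, by the definition of $h$. Therefore
$$\sum_{j\text{ fast}}y_j\le\tfrac14,\qquad\sum_{j\text{ fast}}a_jy_j\le144\alpha B^2h.\tag{8}$$

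Expand $L_{t_0+1}\cdots L_T$ into base operators and fast summands. When a term uses summand $j$ at time $t$, say that it *marks* slot $j$ at time $t$.

Condition on which slot, if any, each transition enters. The stored transitions are then independent, and those in slot $j$ have law $q_j$. So a term has conditional mean zero if it marks exactly once some transition that entered a fast slot after $t_0$.

In every remaining term, the marks of each fast slot split into consecutive runs of two kinds:

- one possibly empty initial run, with no overwrite after $t_0$ and up to its last mark;
- runs of at least two marks, with no overwrite after the first mark and up to the last.

For fixed sets of times $E_j$, the probability that no slot $j$ is overwritten at a time in $E_j$ is
$$\prod_t\Big(1-\sum_{j:\,t\in E_j}r_j\Big)\le\prod_j(1-r_j)^{|E_j|}.$$
After a union bound over the splittings into runs, we may therefore sum over the marks of each slot separately.

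Extending a run by one mark contributes at most $a_j\sum_{l\ge1}(1-r_j)^l\le y_j$. Initial runs thus have total weight at most $(1-y_j)^{-1}$. The other runs that start at a given time have total weight at most $a_jy_j/(1-y_j)\le2a_jy_j$. At most one such run starts at each time.

With $m=T-t_0$, it follows from (8) that
$$\|\mathbb EL_{t_0+1}\cdots L_T\|\le\beta^m\prod_{j\text{ fast}}\frac{(1+2a_jy_j)^m}{1-y_j}\le\tfrac43\exp\big((-2\alpha\lambda+866\alpha B^2h)m\big).$$
Finally, $866B^2h\le\lambda$. ∎

To prove the theorem, assume $\eta(\alpha)\le\lambda/32000$. Set $B^2=\lambda/(2000\eta(\alpha))$, so that $B\ge4$. Taking $H_t=A$ in the lemma gives $\mathbb E\|\Phi_Tz\|^2\le2e^{-\alpha\lambda T}\|z\|^2$, which proves stability.

For the error bound we may assume $\sigma>0$. Let $\Delta^*(x)=b(x)-A(x)\theta^*$, so that $\mathbb E_\pi\Delta^*=0$. Both $A$ and $\Delta^*$ are zero on empty slots. The error $e_t=\theta_t-\theta^*$ satisfies
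$$e_t=(I-\alpha A(x_t))e_{t-1}+\alpha\Delta^*(x_t).$$
Divide time into blocks of length $m=\lfloor1/(2\alpha\lambda)\rfloor$, so that $\frac14\le m\alpha\lambda\le\frac12$. By linearity, $e_T$ is $\Phi_Te_0$ plus one contribution from the noise in each block.

For the block $(t_0,t_0+m]$, put $\ell_t=(4\sigma/B)(1-\alpha\lambda)^{t-t_0}$ and
$$H_t(x)=\begin{pmatrix}A(x)&-\mathbf 1\{t\le t_0+m\}\,\Delta^*(x)/\ell_{t-1}\\0&\lambda\end{pmatrix}.$$
Within the block $\ell_{t-1}\ge2\sigma/B$, so $\|H_t\|\le2+B/2\le B$. Also, $\mathbb E_\pi H_t=\operatorname{diag}(\bar A,\lambda)$.

Start this augmented recursion at $(0,\ell_{t_0})$. Its last coordinate is then $\ell_t$, and its other coordinates are exactly the block's contribution to the error. By Lemma A.2, that contribution has $L^2$ norm at most
$$\sqrt2\,e^{-\alpha\lambda(T-t_0)/2}\,4\sigma/B .$$
By Minkowski's inequality and $\sum_{i\ge0}e^{-i/8}\le9$, all the blocks together contribute at most $36\sqrt2\,\sigma/B$. Combining this with the bound on $\Phi_Te_0$ and substituting $B$ proves the theorem. ∎

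### A.6 Proof of Theorem 4.2

The hypothesis implies $\lambda\le1/200$. Use the problem of Lemma A.1. Let $f(y)=2\kappa\tanh(2\kappa y)$, which is bounded. By convexity,
$$\chi(2\kappa\bar N_i)\ge\chi(2\kappa\rho_i)+f(\rho_i)(\bar N_i-\rho_i).$$
Sum over $i$, take expectations and divide by $T$. By consistency, the contribution of the last term tends to zero. Jensen's inequality in (3), followed by (4) with $R=\rho$, now gives
$$\liminf_{T\to\infty}\frac1T\log\mathbb E\Phi_T^2\ge\alpha\Big(\frac{\eta(\alpha)}{36}-\frac{16\lambda}3\Big)>0.\qquad∎$$

### A.7 Proof of Corollary 5.1

The variable $\log\rho$ has law $\mathcal N(-D,2D)$ under $\mu$ and $\mathcal N(D,2D)$ under $\pi$. Hence $\mathbb E\rho^j=e^{Dj(j-1)}$, which gives the rate for IS.

**BC-IR.** Put $N=2n-1$. At $u=yne^{-2Dn}$,
$$\eta_{\rm BC}(u)=\sum_{l=1}^N\binom Nl y^le^{-Dl(N-l)}.$$
For $y\le1$ and $l<N$, the $l$th term is at most $(Ne^{-DN/2})^{\min(l,N-l)}$. Hence $\eta_{\rm BC}(u)=y^N+o(1)$. For large $n$, the solution of $\eta_{\rm BC}=\lambda$ has $y\in[\frac12,1]$.

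**IR.** Take $u=y\log^2(2n)/(8Dn)$. We have $\nu(\rho>x)=\exp(-(1+o(1))\log^2x/(4D))$. If $y>1$, the event $\rho>2n$ alone makes $\eta_{\rm IR}(u)\to\infty$.

If $y<1$, then $ux\le y\log^2x/(4D)$ for $e^2\le x\le2n$, because $\log^2x/x$ decreases there. Since $\mathbb E[\rho\exp(y\log^2\rho/(4D))]<\infty$, dominated convergence gives $\eta_{\rm IR}(u)\to0$. Thus $u_{\rm IR}\sim\log^2n/(8Dn)$.

**QR.** For any $\delta\in(0,1)$, the Gaussian tail bound gives
$$\eta(\alpha)\le\delta+\alpha e^{D+2\sqrt{D\log(1/\delta)}}.$$
Take $\delta$ to be a small multiple of $\lambda$ and apply Theorem 4.1. In the other direction, $\eta(e^{-D})\ge1/2$, so Theorem 4.2 applies. ∎

### A.8 Proof of Theorem 5.2

**(a)** Given the past and the current state, a transition enters slot $j$ with probability $r_j=2^{-j}/Q_j$. This probability does not depend on the state.

Condition on the history through time $t_0$, and let $t=t_0+\tau+l$ with $l\ge1$. For $0\le i<l$, slot $j$ was last overwritten at time $t-i$ with probability $r_j(1-r_j)^i$. Given this event, its content has law $q_j$, except that $d_\mu$ is replaced by the law of the state at time $t-i$ given the history through $t_0$. That law is within $\lambda/32$ of $d_\mu$ in total variation. Hence
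$$\big\|\mathbb E[\hat A_t\mid\text{history}]-\bar A\big\|\le\lambda/8+4\sum_j2^{-j}(1-r_j)^l .$$

Take a block of $m=\lceil16(\tau+JQ_J)/\lambda\rceil$ steps after $t_0$. The sum of these errors over the block is at most
$$4\tau+\lambda m/8+4JQ_J+4m2^{-J}\le\lambda m/2 .$$

Let $\Psi$ be the product of the matrices $I-\alpha\hat A_t$ over the block. For $\alpha m\le1/2$, expanding the product gives $\|\Psi-I\|\le4\alpha m$ and $\|\Psi-I+\alpha\sum_t\hat A_t\|\le4\alpha^2m^2$. Therefore
$$\mathbb E[\|\Psi z\|^2\mid\text{history}]\le(1-\alpha\lambda m+24\alpha^2m^2)\|z\|^2 .$$
This is a strict contraction for $\alpha\le\lambda/(48m)$. Iterating over blocks proves the claim for QR.

For online IS, the conditional means satisfy the same summed bound. The quantity $\mathbb E[\|\Psi z\|^2\mid\text{history}]$ is a polynomial in $\alpha$ in which each ratio occurs at most twice. For $\|z\|=1$, its coefficients are bounded uniformly in the history. It is therefore at most $1-\alpha\lambda m+O(\alpha^2)$, which proves stability for small $\alpha$.

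**(b)** Let $A_0$ be the TD matrix of a transition from $s_0$ to $s_1$. It has rank one and trace $-g$. In suitable coordinates $z=(z_1,z_2)$, with $z_1$ scalar, it equals $\operatorname{diag}(-g,0)$. Use the norm $\max(|z_1|,\|z_2\|)$.

Suppose $\check A$ is within $g/2$ of $A_0$ in the induced norm, and $|z_1|\ge\|z_2\|$. Then $z'=(I-\alpha\check A)z$ satisfies
$$|z_1'|\ge(1+\alpha g/2)|z_1|\ge\|z_2'\|.\tag{9}$$
Choose $K$ so that the Euclidean bound $\|\check A-A_0\|\le16/K$ implies this closeness.

Divide the transitions, starting at index $2-n$, into cycles of length $n$. Call a cycle *bad* if its first $n-1$ ratios sum to at most $2n$, and its last transition goes from $s_0$ to $s_1$ with ratio above $Kn$. By Markov's inequality and the lower bound on $P$, each cycle is bad, given the past, with probability at least
$$\delta=\tfrac12p_0^2\,\mu(\rho>Kn\mid s_0).$$

Suppose the first $R+1$ cycles are bad. Every window up to time $Rn$ then contains one of the large ratios, and its other ratios sum to at most $4n$. Hence $\|\check A_t-A_0\|\le16/K$ throughout.

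Take $z=(1,0)$. By Jensen's inequality over the mini-batches and repeated use of (9),
$$\mathbb E\|\Phi_{Rn}z\|^2\ge c'\delta^{R+1}(1+\alpha g/2)^{2Rn}\ge c'\delta\big(\delta e^{\alpha gn/2}\big)^R,$$
where $c'>0$ depends only on the coordinates, and we used $\alpha g\le1$. The right side diverges under the stated condition. ∎
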